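\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\IF}{\mathbf{1}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Factorisable Multitask Quantile Regression\\ at Extreme Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

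\begin{document}
\maketitle

\begin{abstract}
In factorisable multitask quantile regression, $m$ responses observed $n$ times share a few factors, which are linear in $p$ covariates and may change with the quantile level $\tau$. We determine how far into the tail these factors can be estimated when the responses are conditionally independent and have comparable tails. In the extreme regime, where $n\tau$ stays bounded, the conditional quantiles themselves cannot be estimated consistently. The factor space can be, provided that
\[
m(n\tau)^2/p\to\infty\qquad\text{and}\qquad \log\{1/(n\tau)\}=o(\log m).
\]
These conditions are sufficient for every design, and necessary under a richness condition on the design. Thus levels far below $1/n$ are within reach without an extreme value model, but the level $m^{-a}/n$ is out of reach for every $a>0$. If the conditional distribution functions have $s$ derivatives, the minimax error is of order $(\log\log m/\log m)^s$ at $\tau\asymp1/n$ and of order $a^s$ at $\tau=m^{-a}/n$. These orders do not depend on $p$ until $p$ is within logarithmic factors of $m(n\tau)^2$, and they are attained in polynomial time.
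\end{abstract}

\noindent{\bf KEY WORDS:} Extreme quantile; factor model; multivariate regression; minimax rate; polynomial approximation.\\
{\bf JEL:} C13, C14, C38, C58.

\section{Introduction}

Tail risk is hard to estimate because each series has few observations in its tail. When many series are available, a factor structure offers a way to pool these observations. \citet{CHY21} proposed such a structure for conditional quantiles. In their model, the $\tau$-quantile of response $Y_{ij}$ given covariates $X_i\in\R^p$ is
\begin{align}
q_{ij}=X_i^\top\Gamma_{\tau,*j},\qquad \Gamma_\tau=\Phi_\tau\Psi_\tau,\qquad i\le n,\ j\le m,\label{eq:model}
\end{align}
where $\Gamma_\tau$ has small rank $r$. Both the factors $\Phi_\tau^\top X_i$ and the loadings $\Psi_\tau$ may depend on $\tau$, so the variables that drive the tail need not be those that drive the center. With the identity as design matrix, \eqref{eq:model} is the quantile factor model of \citet{CDG21}.

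The motivating application of \citet{CHY21} is systemic risk, where $\tau$ is small. They point out that their bounds deteriorate there, and they leave open the analysis of \emph{extreme} levels, for which the expected number $k=n\tau$ of observations below the quantile stays bounded or tends to zero. It is not clear what to expect. Each loading is informed by only $k$ exceedances, which suggests that $n\tau\to\infty$ is needed. On the other hand, the data contain $mn\tau$ exceedances in total. If the distribution functions have the form $H_j(y/f_i)$, with one positive factor $f_i$ common to all levels, then their average over $j$ has a $\tau$-quantile proportional to $f_i$, and all these exceedances can be pooled directly. The question is therefore: \emph{how far into the tail can factors be estimated when they depend on the level?}

We show that neither $n\tau$ nor $mn\tau$ gives the answer. The problem is governed by
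\begin{align}
L=\frac{\log m}{\log(e+k^{-1}\log m)},\qquad N=\frac{m\bar k^2}{p},\qquad\text{where }k=n\tau,\ \bar k=\min(k,1).\label{eq:LN}
\end{align}
For bounded $k$, and under the assumptions of Section \ref{sec:theory}, the factor space is consistently estimable if and only if $L\to\infty$ and $N\to\infty$. For all $k\le\log m$, once $N$ and $n$ exceed a fixed power of $1+L$, the minimax error is of order
\[
(1+L)^{-s},
\]
where $s$ is the number of derivatives of the conditional distribution functions.

The two quantities have simple meanings. For bounded $k$, $N$ is the order of the number of \emph{pairs} of exceedances within a response, summed over responses and divided by $p$. Pairs suffice to reduce the dimension, but they cannot determine which direction in the reduced space belongs to the level $\tau$. That information comes from the rare responses with many exceedances, and $1+L$ is the order of the largest number of exceedances in any response. Because the two tasks separate, the dimension does not enter $L$.

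Existing error bounds for low rank quantile models concern levels with many exceedances per response \citep{CHY21,CDG21,F19,Liu26}. The same is true of the incidental parameter analysis of panel quantile regression \citep{GGV20,CW26}, while \citet{R12} and \citet{KT26} study identification in panels of fixed length. For one response, \citet{C05} derived the extremal limit theory. Estimation beyond the range of the sample usually rests on a tail model that links different levels \citep{WLH12,EHZ16}. No such model is assumed here.

Our methods draw on two other literatures. Combining polynomial approximation with moment matching goes back to \citet{LNS99}; see also \citet{CL11}, \citet{WY16} and, for extrapolation beyond the sample size, \citet{OSW16}. It has been used for populations observed through small samples \citep{TKV17}, including averages of quantile functions \citep{Bar26}. The closest rate is $\log\log m/\log m$ for a compactly supported Poisson mixing distribution \citep{MKVSH24}. In our problem each response carries an unknown distribution function at every design point, and the target is defined through the roots of their scores. Second moment estimators of a subspace shared by many small regression tasks are due to \citet{KSSKO20} and \citet{TJJ21}; see \citet{CCK26} for sharp rates. Our dimension reduction follows their idea, and our lower bound shows that no fixed number of moments can complete the task for quantile factors.

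Section \ref{sec:est} constructs the estimator. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:conc} concludes. All proofs are in the Appendix. We treat the lower tail; the upper tail follows by a change of sign.

\medskip
\noindent\textbf{Notations.}
We equip $\R^n$ with $\langle a,b\rangle=n^{-1}\sum_ia_ib_i$ and the induced norm $\|\cdot\|_n$. Other spaces carry the Euclidean norm $|\cdot|$. The map $e\mapsto a\langle b,e\rangle$ is written $a\otimes b$. An $n\times d$ matrix $Z$ is regarded as a map into $(\R^n,\|\cdot\|_n)$. Hence its adjoint is $Z^*=Z^\top/n$, its singular values are the usual ones divided by $\sqrt n$, and $\|Z\|_{\rm F}^2=n^{-1}\sum_i|Z_{i*}|^2$. The operator norm is $\|\cdot\|$, the orthogonal projection on $\cV$ is $P_\cV$, and $\ave=m^{-1}\sum_{j=1}^m$. The column space of the design is $\cX$, and $P=P_\cX$. Finally, $F_{ij}$ is the distribution function of $Y_{ij}$, and
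\[
q_j=(q_{ij})_{i\le n},\qquad M=\ave\, q_j\otimes q_j,\qquad \cF=\operatorname{span}(q_1,\dots,q_m)\subset\cX .
\]
The $r$-dimensional space $\cF$ is the \emph{factor space}.

\section{Estimation of the Factor Space}\label{sec:est}

We suppose that the responses have been put on a common scale, on which all $q_{ij}$ lie in a fixed compact interval $I$ and each $F_{ij}/\tau$ is regular on a larger compact interval $I'$. Section \ref{sec:upper} makes this precise in terms of a constant $\kappa$ and an integer $s\ge1$. Put $B=\max_{y\in I}|y|$.

\subsection{Scores and Polynomial Statistics}\label{sec:scores}

Let $w$ be a smooth cutoff that equals one near $I$ and vanishes outside $I'$. Let $v$ be a smooth nondecreasing function that vanishes on $I$ and is steep wherever $w\ne1$; both are specified in Section \ref{app:prelim}. Define
\[
\hat h_{ij}(y)=w(y)\,\frac{\IF(Y_{ij}\le y)-\tau}{\tau},\qquad h_{ij}=\E\hat h_{ij},\qquad D_{ij}=h_{ij}+v .
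\]
The modified score $D_{ij}$ has slope bounded above and below, and its root is $q_{ij}$. For $y\in\R^n$ write $D_j(y)=(D_{ij}(y_i))_{i\le n}$, and define $h_j(y)$, $\hat h_j(y)$ and $v(y)$ in the same way.

Call an $n\times d$ matrix $Z$ of trial factors \emph{admissible} if its singular values lie in $[1/2,2]$. For such a matrix define $G_j$, the loading $b_j$ and the residual score $g_j$ by
\begin{align}
G_j(b)=Z^*D_j(Zb),\qquad G_j(b_j)=0,\qquad g_j=D_j(Zb_j).\label{eq:profile}
\end{align}
There is a constant $R$ with $|b_j|\le R-1$, and we set $\cB=[-R,R]^d$. The case $d=0$ is allowed, with $Zb=0$.

The $b_j$ cannot be estimated individually. We estimate only averages over $j$, after approximating each summand by a polynomial in finitely many linear functionals
\begin{align}
x_l=\langle a_l,D_j(y_l)\rangle,\qquad a_l,y_l\in\R^n,\quad l=1,\dots,l_0.\label{eq:linear}
\end{align}
For a polynomial $\Pi$, define the statistic $[\Pi(x)]^\wedge$ as follows. Replace $D_j$ by $\hat h_j+v$, expand in the variables $\hat h_{ij}(y_{li})$, and delete every monomial in which a row index $i$ occurs more than once. This can be done in polynomial time for fixed $l_0$. Indeed, the reduced form of $\prod_l\langle a_l,\hat h_j(y_l)\rangle^{\beta_l}$ is $\prod_l\beta_l!$ times the coefficient of $\lambda^\beta$ in $\prod_i\{1+n^{-1}\sum_l\lambda_la_{li}\hat h_{ij}(y_{li})\}$.

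The sharp rate requires a polynomial kernel of Jackson type. For odd $\ell$ let $T_\ell$ be the Chebyshev polynomial, and let $K_0(x)$ be the multiple of $\{T_\ell(x)/(\ell x)\}^{2s+2}$ with $\int_{-1}^1K_0=1$. With a constant $A$ such that $G_j(\cB)\subset[-A,A]^d$, put
\begin{align}
K(u)=\sum_{a=1}^s(-1)^{a+1}\binom sa(aA)^{-d}\prod_{l=1}^dK_0\Big(\frac{u_l}{aA}\Big).\label{eq:K}
\end{align}
The function $b\mapsto K(G_j(b))$ concentrates near the unknown $b_j$, and for each $b$ it is a polynomial in functionals of the form \eqref{eq:linear}.

\subsection{Number of Factors and Factors}\label{sec:alg}

The responses are put in random order and used in consecutive batches of size $m'$. Each estimate below uses a new batch.

Two subroutines are needed. The first, \texttt{SCREEN}$(Z,\varepsilon)$, uses second moments to find a low dimensional subspace $\cU\subset\cX$ such that, with high probability,
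\begin{align}
\ave\,\langle g_j,e\rangle^2\le\varepsilon^2\qquad\text{for all unit vectors }e\in\cX\cap\cU^\perp.\label{eq:screen}
\end{align}
Section \ref{app:screen} gives a median-of-means version and a polynomial time version. The second, \texttt{CLIP}, projects each row of a matrix on the ball of radius $2B\sqrt\kappa$.

\begin{description}
\item[Step 1.] Start from $\cV=\{0\}$ and repeat $\cV\leftarrow\cV+\texttt{SCREEN}(Z,\varepsilon_1)$ a total of $t_1$ times, where $Z$ is an orthonormal basis of the current $\cV$. For the final basis, estimate $\ave\,b_jb_j^\top$ by the batch average $\hat W$ of a polynomial statistic of fixed degree (Section \ref{app:step1}). Put $\hat M=Z\hat WZ^*$, and let $\hat r$ be the number of its eigenvalues above $1/(2\kappa)$. Collect the corresponding orthonormal eigenvectors in $Z_{\rm init}$, and set $Z=\texttt{CLIP}(Z_{\rm init})$.

\item[Step 2.] Repeat the following $t_2$ times. Compute $\cU=\texttt{SCREEN}(Z,\ell^{-s})$. For each response $j$ in a new batch, draw $b$ uniformly from $\cB$. Let $\hat\nabla$ be the $n\times\hat r$ matrix with columns in $\cU$ for which $\hat\nabla^*e$, $e\in\cU$, is the batch average of
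\begin{align}
\operatorname{vol}(\cB)\,\big[K(G_j(b))\,\langle e,D_j(Zb)\rangle\big]^\wedge\; b.\label{eq:grad}
\end{align}
Update $Z\leftarrow\texttt{CLIP}(PZ-\alpha\hat\nabla)$. At the end, return the column space $\hat\cF$ of $PZ$.
\end{description}
If $\hat r>\kappa B^2$ or an iterate is not admissible, the procedure stops and returns $\{0\}$. Step 1 adapts the fully corrective greedy method of \citet{SGS11}. Step 2 is a gradient method in which the loadings are never fitted.

\subsection{Tuning}\label{sec:tune}

The quantities $\varepsilon_1$, $t_1$ and $\alpha$ are constants. With a small constant $c_1$ and a large constant $C_1$, take
\begin{align}
\begin{split}
&\ell=\text{the largest odd integer not exceeding }c_1\min(L,N^{c_1},n^{c_1}),\\
&m'=\lfloor m\ell^{-C_1}\rfloor,\qquad t_2=\lceil C_1\log\ell\rceil .
\end{split}\label{eq:tune}
\end{align}
If $\ell$ is below a constant $\ell_0$, return $\{0\}$. When the polynomial time version of \texttt{SCREEN} is used, replace $N$ in \eqref{eq:tune} by $N/\log(2p)$.

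\section{Theory}\label{sec:theory}

\subsection{Risk of the Estimator}\label{sec:upper}

Fix an integer $s\ge1$, a number $\kappa\ge1$, and compact intervals $I$ and $I'$ of positive length, with $I$ in the interior of $I'$.
\begin{itemize}
\item[(A1)] (Sampling) The design is a fixed $n\times p$ matrix of rank $p$. The $Y_{ij}$ are independent, $m\ge3$, $0<\tau\le1/4$, and $F_{ij}(q_{ij})=\tau$ with $q_{ij}$ as in \eqref{eq:model}.
\item[(A2)] (Factors) $M\neq0$, and its nonzero eigenvalues are at least $1/\kappa$.
\item[(A3)] (Comparable tails) Every $q_{ij}$ lies in $I$. On $I'$, the function $F_{ij}/\tau$ has $s$ continuous derivatives, all bounded by $\kappa$, and its first derivative is at least $1/\kappa$.
\end{itemize}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(s,\kappa,I,I')$, and these four objects are known to the estimator.

A random design is covered by conditioning on it. No further condition is placed on the design, and $p=n$ is allowed. Assumption (A2) is the usual strong factor condition; with (A3) it gives $r\le\kappa B^2$. For $s=2$, (A3) is a local form of the density condition of \citet{CHY21}, with densities of order $\tau$, as is natural in the tail. For example, let $Y_{ij}=X_i^\top\gamma_j\,\epsilon_{ij}$, where $1\le X_i^\top\gamma_j\le2$ and the errors have a common Student distribution. After division by the absolute value of the $\tau$-quantile of the errors, (A3) holds with $I=[-2,-1]$ and $I'=[-3,-1/2]$, for every $s$ and uniformly in $\tau$. In general the $F_{ij}$ may all have different shapes, and nothing is assumed about them outside $I'$.

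The first lemma gives the price of estimating a polynomial of degree $\nu$ from one response.

\begin{lemma}\label{lem:poly}
Assume (A1) and (A3). Let $x$ be as in \eqref{eq:linear}, with $x\in[-A,A]^{l_0}$ and $\|a_l\|_n,\|y_l\|_n\le A$. Let $\Pi$ have degree at most $\nu\ge1$ and satisfy $|\Pi|\le H$ on $[-A,A]^{l_0}$. If $\nu^2\le\sqrt n$, then
\[
\big|\E[\Pi(x)]^\wedge-\Pi(x)\big|\le CH\nu^2n^{-1/2},\qquad
\E\big([\Pi(x)]^\wedge\big)^2\le H^2\{C(1+\nu/k)\}^{\nu},
\]
where $C$ also depends on $A$ and $l_0$.
\end{lemma}

The proof is in Section \ref{app:poly}. Averaging over $m$ responses can absorb this second moment as long as $\nu\le cL$, which explains the choice of $\ell$.

\begin{theorem}\label{thm:upper}
Under (A1)--(A3), the constants in Section \ref{sec:tune} can be chosen so that
\begin{align}
\E\|P_{\hat\cF}-P_\cF\|\le C\big\{(1+L)^{-s}+N^{-c}+n^{-c}\big\}.\label{eq:upper}
\end{align}
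With the polynomial time version of \texttt{SCREEN}, the whole procedure takes a number of arithmetic operations and eigendecompositions that is polynomial in $n$ and $m$, and \eqref{eq:upper} holds with $N/\log(2p)$ in place of $N$.
\end{theorem}

Section \ref{app:upper} contains the proof. The number of factors can be recovered even further out in the tail.

\begin{proposition}\label{prop:rank}
For each $\delta>0$ there are $a>0$ and a tuning of Step 1 with the following property. If $n\to\infty$, $N\to\infty$ and $\tau\ge m^{-a}/n$, then $\P(\|\hat M-M\|>\delta)\to0$, uniformly under (A1)--(A3). In particular, $\P(\hat r=r)\to1$ if $\delta<1/(2\kappa)$.
\end{proposition}

This is proved in Section \ref{app:step1}.

\subsection{Lower Bounds and the Boundary of Consistency}

For a given design, let
\[
\cR=\inf_{\hat\cF}\ \sup\ \E\|P_{\hat\cF}-P_\cF\|,
\]
where the supremum is over all distributions satisfying (A1)--(A3), and the infimum is over all estimators, possibly randomized. For lower bounds the design must contain enough bounded directions.
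\begin{itemize}
\item[(A4)] (Design) The space $\cX$ contains the constant vector $1$, a vector $z$ and a finite set $\cZ$, all with entries in $[-1,1]$, such that $1$, $z$ and $\operatorname{span}\cZ$ are mutually orthogonal. For some $c_*>0$, $\|z\|_n\ge c_*$, distinct elements of $\cZ$ are at distance at least $c_*$, and $\#\cZ\ge\max(4,e^{c_*p})$.
\end{itemize}
For fixed $p\ge3$, (A4) holds for every bounded design with an intercept and a well conditioned Gram matrix. It holds with an absolute $c_*$ for the indicators of $p\ge4$ groups of equal size, and hence for the identity design. To see this, pair the groups, let $z$ equal $(1,-1)$ on half of the pairs, and place $\pm(1,-1)$ on the other pairs according to a Varshamov--Gilbert code. For small $p$, four multiples of one such vector suffice.

\begin{theorem}\label{thm:lower}
Assume (A4), and let $\kappa$ exceed a constant depending on $(s,I,I',c_*)$. The constants below may depend on $c_*$ and $k_0$.
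\begin{enumerate}
\item[(i)] If $k\le\log m$, then $\cR\ge c(1+L)^{-s}$. This remains true if \eqref{eq:model} is known to hold with exactly one factor at every level in $(0,1)$.
\item[(ii)] If $k\le k_0$, then $\cR\ge c\min(1,N^{-1/2})$. Moreover, all estimators $\hat q_1,\dots,\hat q_m$ satisfy $\sup\E\,\ave\|\hat q_j-q_j\|_n^2\ge c$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{app:lower}. Together, the two theorems answer the question of the introduction.

\begin{corollary}\label{cor:main}
Assume (A4) with fixed $c_*$, and let $\kappa$ be as in Theorem \ref{thm:lower}.
\begin{enumerate}
\item[(i)] If $n\tau\le\log m$ and $\min(N,n)\ge(1+L)^C$, then $\cR\asymp(1+L)^{-s}$.
\item[(ii)] Let $n,m\to\infty$ with $n\tau$ bounded. Then $\cR\to0$ if and only if
\[
\frac{m(n\tau)^2}{p}\to\infty\qquad\text{and}\qquad\frac{\log\{1/(n\tau)\}}{\log m}\to0 .
\]
\end{enumerate}
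\end{corollary}

Part (i) is immediate. For part (ii), the theorems show that $\cR\to0$ exactly when $N\to\infty$ and $L\to\infty$, and for bounded $k$ these are the two displayed conditions.

Two cases illustrate the rate. If $n\tau\asymp1$, then $L\asymp\log m/\log\log m$. If $n\tau=m^{-a}$ with $0<a<1/2$ and $p=o(m^{1-2a})$, then $L\to1/a$, so the limiting minimax error lies between $ca^s$ and $Ca^s$. For the quantile factor model, where $p=n$, the first condition in part (ii) reads $mn\tau^2\to\infty$.

\begin{remark}[Where the information lies]
For every $\ell$, the proof of Theorem \ref{thm:lower}(i) gives two populations of responses whose factor spaces are at distance of order $\ell^{-s}$. The law of a response with fewer than $\ell$ observations below its $2\tau$-quantiles is the same in both, up to an arbitrarily small error. Hence a procedure that relies only on joint moments of a fixed order, or that discards the responses with many exceedances, cannot be uniformly consistent, however large $m$ is.
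\end{remark}

\section{Conclusions and Future Works}\label{sec:conc}

Pooling many responses makes level dependent factors estimable at levels where almost no response has an exceedance. The gain over the single response limit $1/n$ is unbounded, but smaller than every power of $m$. We have found the exact boundary of consistency in the extreme regime, and the minimax rate when $N$ and $n$ exceed a power of $1+L$.

Several questions remain. The exponent of $N$ in \eqref{eq:upper} is not optimized, so the rate is not determined when $N$ grows more slowly than that power. The constants in the procedure are large: it establishes what is attainable, and a practical version that adapts to the scale and the smoothness is still to be found. Finally, the analysis uses comparable tails and conditional independence, and the boundary may change without them.

\bigskip
\centerline{\Large\bf APPENDIX}
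\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\subsection{Details for the Procedure in Section \ref{sec:est}}\label{app:prelim}

\textbf{Scores.} Choose a compact interval $I''$ inside the interior of $I'$ that contains $I$ in its interior. Let $w$ be smooth, with $0\le w\le1$, $w=1$ on $I''$, and support in the interior of $I'$. Let $v$ be smooth and nondecreasing, with $v=0$ on $I$ and $v'=1+\kappa|I'|\sup|w'|$ outside $I''$. We have $|F_{ij}/\tau-1|\le\kappa|I'|$ on $I'$, and
\[
D_{ij}'=wF_{ij}'/\tau+w'(F_{ij}/\tau-1)+v'.
\]
Therefore $D_{ij}(q_{ij})=0$ and, on all of $\R$, with $c_0=1/\kappa$,
\begin{align}
D_{ij}'\ge c_0,\qquad\max_{1\le l\le s}|D_{ij}^{(l)}|\le C_0,\qquad|h_{ij}|\le C,\qquad\E\hat h_{ij}^2\le C/\tau.\label{eq:D}
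\end{align}

The function $Q_j(y)=n^{-1}\sum_i\int_{q_{ij}}^{y_i}D_{ij}$ has gradient $D_j$ with respect to $\langle\cdot,\cdot\rangle$. It is $c_0$-strongly convex and $C_0$-smooth, and
\begin{align}
c_0\|y-q_j\|_n^2\le2Q_j(y)\le C_0\|y-q_j\|_n^2.\label{eq:Q}
\end{align}
For admissible $Z$, the map $G_j$ is the gradient of $b\mapsto Q_j(Zb)$, and the eigenvalues of its Jacobian lie in $[c_0/4,4C_0]$. Thus $G_j$ is a bi-Lipschitz diffeomorphism of $\R^d$, and $b_j$ minimizes $Q_j(Zb)$. Comparing with $b=0$ in \eqref{eq:Q} gives $|b_j|\le R-1$, where $R=1+2B(1+\sqrt{C_0/c_0})$.

\textbf{Factors.} Since $\operatorname{tr}M\le B^2$, we have $r\le\kappa B^2$. Every $e\in\cF$ satisfies $e=\ave\,q_j\langle q_j,M^+e\rangle$, where $M^+$ is the pseudoinverse. By Cauchy--Schwarz,
\begin{align}
\max_i|e_i|\le B\langle e,M^+e\rangle^{1/2}\le B\sqrt\kappa\,\|e\|_n,\qquad e\in\cF.\label{eq:flat}
\end{align}

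\textbf{Batches.} Suppose that at most $\eta m$ responses are used in total. Let $S_j$ be a statistic of response $j$ and of fresh auxiliary randomness. Its definition may depend on earlier batches, which are held fixed in the expectations below. Given the past, the next index is uniform on the unused indices, and its data have their original law. Consequently, if the $\E S_j$ are uniformly bounded in norm,
\begin{align}
\text{batch average}=\ave\,\E S_j+O(\eta)+\text{average of $m'$ martingale differences}.\label{eq:batch}
\end{align}
Any second moment bound that holds for all $S_j$ also holds conditionally for the martingale differences. We write $N'=m'\bar k^2/p$.

\subsection{Proof of Lemma \ref{lem:poly}}\label{app:poly}

Let $\zeta_1,\dots,\zeta_n$ be independent copies of $2\exp(\sqrt{-1}\,\vartheta)$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then $\E\zeta_i=1$ and $\E\zeta_i^a=0$ for all integers $a\ge2$. The rows are independent, so $\E[\Pi(x)]^\wedge$ is the reduced polynomial evaluated at $h_j$. It follows that
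\[
\E[\Pi(x)]^\wedge=\E\,\Pi(x+\xi),\qquad\xi_l=n^{-1}\sum_i(\zeta_i-1)a_{li}h_{ij}(y_{li}).
\]
By Markov's inequality for polynomials, each partial differentiation multiplies the supremum on $[-A,A]^{l_0}$ by at most $\nu^2/A$. Taylor's formula then gives
\[
|\Pi(x+\xi)-\Pi(x)|\le H\Big\{\exp\Big(\nu^2\sum_l|\xi_l|/A\Big)-1\Big\}.
\]
By \eqref{eq:D} and Hoeffding's lemma, the real and imaginary parts of $\xi_l$ are sub-Gaussian with variance proxy $C/n$. Taking expectations proves the first claim.

For the second claim, regard $\Pi(x)$ as a polynomial in the variables $\langle a_l,h_j(y_l)\rangle$, which differ from the $x_l$ by known bounded numbers. Expanding $\Pi$ in products of Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $HC^\nu$.

The reduced form of a monomial of degree $\nu'\le\nu$ is a sum over $\nu'$-tuples of distinct rows. Square it, and group the terms according to the partial matching that records which rows of the two tuples coincide. After taking expectations, an unmatched index contributes at most $n^{-1}\sum_i|a_{li}h_{ij}(y_{li})|\le C$. A matched pair contributes at most $Cn^{-2}\tau^{-1}\sum_i|a_{li}a_{l'i}|\le C/k$. There are at most $\binom{\nu'}t\nu^t$ matchings with $t$ pairs. The second moment is therefore at most
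\[
\sum_t\binom{\nu'}t(C\nu/k)^tC^{2(\nu'-t)}=(C^2+C\nu/k)^{\nu'}.
\]
Minkowski's inequality completes the proof.\qed

\subsection{Dimension Reduction}\label{app:screen}

\begin{lemma}\label{lem:screen}
Let $Z$ be an admissible $n\times d$ matrix, let $0<\varepsilon\le1$, and let constants depend on $d$. Put $\gamma=c_2\varepsilon^{d+2}$ with $c_2$ small. Suppose that $\eta+n^{-1}\le c\gamma$ and $\gamma^2N'\ge C$. From one batch one can construct $\cU\subset\cX$ with $\dim\cU\le C/\gamma$ such that \eqref{eq:screen} fails with probability at most $\exp(-c\gamma^2N')$. There is also a polynomial time construction with failure probability at most $2p\exp(-c\gamma^3N')$.
\end{lemma}

\begin{proof}
Let $b$ be uniform on $\cB$, and define on $\cX$ the operator
\[
\Sigma=\ave\,\E_b\big\{PD_j(Zb)\otimes PD_j(Zb)\big\}.
\]
Its trace is at most a constant $C_2$. Suppose that $\hat\Sigma$ is symmetric and $\|\hat\Sigma-\Sigma\|\le\gamma$. Let $\cU$ be spanned by its leading $\min(p,\lceil C_2/\gamma\rceil)$ eigenvectors. By Weyl's inequality the other eigenvalues are at most $2\gamma$, so $\langle e,\Sigma e\rangle\le3\gamma$ for unit $e\in\cX\cap\cU^\perp$.

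The function $f_j(b)=\langle e,D_j(Zb)\rangle$ is bounded and Lipschitz on $\cB$. Hence $|f_j|\ge|f_j(b_j)|/2$ on a ball of radius $c|f_j(b_j)|\le1$ around $b_j$, which gives $|f_j(b_j)|^{d+2}\le C\,\E_bf_j(b)^2$. By Jensen's inequality,
\[
\ave\,\langle g_j,e\rangle^2\le(C\gamma)^{2/(d+2)}\le\varepsilon^2.
\]

It remains to construct $\hat\Sigma$. For each response draw $b$ and independent fair signs $\sigma_1,\dots,\sigma_n$. With entrywise products, put
\[
d_\pm=P\big\{v(Zb)+(1\pm\sigma)\hat h_j(Zb)\big\},\qquad S_j=d_+\otimes d_- .
\]
Given $(j,b,\sigma)$, the vectors $d_+$ and $d_-$ use disjoint rows and are independent. By \eqref{eq:D}, their conditional means are bounded, and conditionally
\begin{align}
\E\langle e,d_\pm\rangle^2\le C/\bar k\quad(\|e\|_n=1),\qquad\E\|d_\pm\|_n^2\le Cp/\bar k.\label{eq:dmom}
\end{align}
The conditional means are $P\{D_j(Zb)\pm\sigma h_j(Zb)\}$, and $\E_\sigma\langle e,\sigma h_j(Zb)\rangle^2\le C/n$. Thus $\|\ave\,\E S_j-\Sigma\|\le C/n$.

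\emph{Median-of-means version.} Take a $1/4$-net of the unit sphere of $\cX$ with at most $9^p$ points. Split the batch into blocks of size $\lceil C/(\gamma\bar k)^2\rceil$; there are at least $c\gamma^2pN'$ blocks. Since $\E\langle e,S_je\rangle^2\le C/\bar k^2$, \eqref{eq:batch} and Chebyshev's inequality show that each block mean of $\langle e,S_je\rangle$ is within $\gamma/4$ of $\langle e,\Sigma e\rangle$ with conditional probability at least $3/4$, given the earlier blocks. By Azuma's inequality and a union bound, the medians of the block means are within $\gamma/4$ at all net points, except with probability
\[
9^p\exp(-c\gamma^2pN')\le\exp(-c'\gamma^2N').
\]
Let $\hat\Sigma$ be a symmetric operator whose quadratic form is uniformly closest to these medians on the net. It differs from that of $\Sigma$ by at most $\gamma/2$ there, so $\|\hat\Sigma-\Sigma\|\le\gamma$.

\emph{Polynomial time version.} Replace $d_\pm$ by zero if $\|d_\pm\|_n^2>C_3p/(\gamma\bar k)^2$, and let $\hat\Sigma$ be the symmetrized batch average of the resulting $S_j$. By \eqref{eq:dmom} and the inequalities of Cauchy--Schwarz and Markov, truncation moves each conditional mean by at most $C\gamma/\sqrt{C_3}$. For large $C_3$, the total bias is therefore at most $\gamma/2$. Also,
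\[
\|S_j\|\le Cp/(\gamma\bar k)^2,\qquad\|\E S_jS_j^*\|+\|\E S_j^*S_j\|\le Cp/\bar k^2 .
\]
We use the matrix Freedman inequality \citep[Corollary 1.3]{T11}. It states that a $p\times p$ matrix martingale started at zero, with increments bounded in norm by $\rho$ and both predictable quadratic variations bounded in norm by $V$, has norm at least $x$ with probability at most $2p\exp\{-x^2/(2V+2\rho x/3)\}$. Taking $x=m'\gamma/2$ gives the claim.
\end{proof}

\subsection{Analysis of Step 1 and Proof of Proposition \ref{prop:rank}}\label{app:step1}

\begin{lemma}\label{lem:step1}
Fix $\delta>0$ and let constants depend on $\delta$. One can choose $t_1$, $\varepsilon_1$ and a polynomial statistic of constant degree $\nu$ such that, if $\eta+n^{-1}\le c$ and $N'\ge C$,
\[
\P(\|\hat M-M\|>\delta)\le Ce^{-cN'}+C\bar k^{-\nu}/m' .
\]
For the polynomial time version, the first term is multiplied by $p$.
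\end{lemma}

\begin{proof}
For $\cV\subset\cX$ with orthonormal basis $Z$, put $y_j=Zb_j$ and $\cE(\cV)=\ave\,Q_j(y_j)$. Let $\cV^+=\cV+\cU$, where $\cU$ satisfies \eqref{eq:screen} with $\varepsilon=\varepsilon_1$, and let $P_+$ be the projection on $\cV^+$. Strong convexity gives
\[
0=Q_j(q_j)\ge Q_j(y_j)+\langle g_j,q_j-y_j\rangle+\tfrac{c_0}2\|q_j-y_j\|_n^2 .
\]
Write $q_j-y_j=P_+(q_j-y_j)+(q_j-P_+q_j)$. The last vectors have norm at most $B$, and they all lie in one subspace of $\cX\cap\cU^\perp$ of dimension at most $r$. Applying \eqref{eq:screen} to an orthonormal basis of that subspace, we obtain
\[
\cE(\cV)\le\frac{\ave\|P_+g_j\|_n^2}{2c_0}+B\sqrt r\,\varepsilon_1 .
\]
Evaluating $Q_j$ at $y_j-P_+g_j/C_0\in\cV^+$ gives $\cE(\cV^+)\le\cE(\cV)-\ave\|P_+g_j\|_n^2/(2C_0)$. Hence
\[
\cE(\cV^+)-B\sqrt r\,\varepsilon_1\le(1-c_0/C_0)\big\{\cE(\cV)-B\sqrt r\,\varepsilon_1\big\}.
\]
These constants do not depend on $\dim\cV$, and $\cE(\{0\})\le C_0B^2/2$. By \eqref{eq:Q}, we can fix $t_1$ and $\varepsilon_1$ so that the final space satisfies
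\[
\|Z(\ave\,b_jb_j^\top)Z^*-M\|=\|\ave\,(y_j\otimes y_j-q_j\otimes q_j)\|\le\delta/2 .
\]
Applying Lemma \ref{lem:screen} $t_1$ times shows that all dimensions are bounded by a constant, and gives the first term of the probability bound.

We now define $\hat W$. Take a finite net $b^1,\dots,b^J$ of $\cB$ and put $x^a=G_j(b^a)$. The coordinates of $x=(x^a)_{a\le J}$ are functionals of the form \eqref{eq:linear}. Since $c|b^a-b_j|\le|x^a|\le C|b^a-b_j|$, the continuous function
\[
\beta(x)=\sum_ab^ae^{-\lambda|x^a|}\Big/\sum_ae^{-\lambda|x^a|}
\]
is as close to $b_j$ as we wish, uniformly under the assumptions, once the net is fine and $\lambda$ is large. By Weierstrass' theorem there is a symmetric matrix $\Pi$ of polynomials, of constant degree $\nu$, such that $\|\Pi(x)-b_jb_j^\top\|\le\delta/8$ for all $j$.

Let $\hat W$ be the batch average of $[\Pi(x)]^\wedge$. By Lemma \ref{lem:poly} and \eqref{eq:batch}, $\hat W-\ave\,b_jb_j^\top$ is the sum of a term of norm at most $\delta/8+C(n^{-1/2}+\eta)\le\delta/4$ and a term with mean square at most $C\bar k^{-\nu}/m'$. Chebyshev's inequality finishes the proof.
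\end{proof}

Proposition \ref{prop:rank} follows on taking $m'=\lfloor cm\rfloor$ with $c$ small and $a=1/(2\nu)$; note that $N\to\infty$ implies $m\to\infty$. The statement about $\hat r$ follows from Weyl's inequality.\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first show that the kernel evaluates a function at the unknown loading, up to a positive weight.

\begin{lemma}\label{lem:kernel}
Let $Z$ be an admissible $n\times r$ matrix with rows of norm at most $2B\sqrt\kappa$, and let $\ell\ge C$. Then $\omega_j=\int_\cB K(G_j(b))\,db$ lies in $[c,C]$, and for every unit vector $e$,
\[
\Big|\int_\cB K(G_j(b))\,\langle e,D_j(Zb)\rangle\,b\,db-\omega_j\langle e,g_j\rangle b_j\Big|\le C\ell^{-s}.
\]
\end{lemma}

\begin{proof}
On $[-1,1]$ we have $|T_\ell(x)|=|\sin(\ell\arcsin x)|\le\min(1,\ell|x|)$, and $|T_\ell(x)|\ge2\ell|x|/\pi$ for $|x|\le1/\ell$. Hence
\[
0\le K_0(x)\le C\ell(1+\ell|x|)^{-2s-2},\qquad|x|\le1 .
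\]
The set $\Omega=G_j(\cB)$ lies in $[-A,A]^r$ and contains the ball of radius $c_0/4$ around zero. Moreover, $\sum_{a=1}^s(-1)^{a+1}\binom saa^l$ equals $1$ for $l=0$ and $0$ for $1\le l<s$. For multi-indices $\beta$ of order less than $s$, and for $0\le l\le s$, \eqref{eq:K} therefore gives
\begin{align}
\int_\Omega K(u)u^\beta\,du=\IF(\beta=0)+O(\ell^{-s}),\qquad\int_\Omega|K(u)|\,|u|^l\,du\le C\ell^{-l}.\label{eq:Kmom}
\end{align}

Put $\varphi(b)=\langle e,D_j(Zb)\rangle b$. By \eqref{eq:D} and the bound on the rows of $Z$, the derivatives of orders $1,\dots,s$ of $G_j$ and $G_j^{-1}$ are bounded, and so are those of $\varphi$ on $\cB$. The Jacobian determinant $J$ of $G_j^{-1}$ takes values in $[c,C]$ and has $s-1$ bounded derivatives. After a change of variables, the quantity to be bounded is the norm of
\[
\int_\Omega K(u)\,\big\{\varphi(G_j^{-1}(u))-\varphi(b_j)\big\}\,J(u)\,du .
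\]
The factor in braces is a polynomial without constant term plus $O(|u|^s)$, and $J$ is a polynomial plus $O(|u|^{s-1})$. These expansions hold near zero by Taylor's formula, and on the rest of $\Omega$ by boundedness. The product is thus a polynomial of degree less than $s$, with bounded coefficients and no constant term, plus $O(|u|^s)$. Now apply \eqref{eq:Kmom}.

Finally, $\omega_j=\int_\Omega KJ$. If $s=1$, then $K\ge0$, and the bounds on $\omega_j$ follow from those on $J$. If $s\ge2$, then $\omega_j=J(0)+O(1/\ell)$.
\end{proof}

The weights are unknown and change with $Z$, but this does not affect local contraction.

\begin{lemma}\label{lem:contract}
There are constants $\alpha,\delta_0,c_3\in(0,1/4)$ with the following property. Let $Z$ be as in Lemma \ref{lem:kernel}, and put
\[
Z^\circ=P_\cF Z,\qquad\Delta=\|Z-Z^\circ\|_{\rm F},\qquad\nabla=\ave\,\omega_jg_jb_j^\top .
\]
If $\Delta\le\delta_0$, then $Z^+=\texttt{CLIP}(PZ-\alpha\hat\nabla)$ satisfies
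\[
\|Z^+-Z^\circ\|_{\rm F}\le(1-c_3)\Delta+\|\hat\nabla-P\nabla\|_{\rm F}.
\]
\end{lemma}

\begin{proof}
The singular values of $Z^\circ$ lie in $[1/4,2]$, so its columns span $\cF$. Write $q_j=Z^\circ\beta_j$. Then $|\beta_j|\le4B$, and by (A2) the eigenvalues of $\ave\,\beta_j\beta_j^\top$ are at least $1/(4\kappa)$.

Put $E=Z-Z^\circ$ and $e_j=Zb_j-q_j=Z(b_j-\beta_j)+E\beta_j$. From $Q_j(Zb_j)\le Q_j(Z\beta_j)$, \eqref{eq:Q} and \eqref{eq:D},
\[
\|e_j\|_n+|b_j-\beta_j|+\|g_j\|_n\le C\Delta .
\]
The component of $e_j$ orthogonal to $\cF$ is $Eb_j$. Hence $\|e_j\|_n\ge\|E\beta_j\|_n-C\Delta^2$, and $\ave\|e_j\|_n^2\ge c\Delta^2$ if $\delta_0$ is small. Since $Z^*g_j=0$, we also have $\langle g_j,E\beta_j\rangle=\langle g_j,e_j\rangle\ge c_0\|e_j\|_n^2$. Therefore
\[
\operatorname{tr}(E^*\nabla)=\ave\,\omega_j\langle g_j,Eb_j\rangle\ge c\Delta^2-C\Delta^3,\qquad\|\nabla\|_{\rm F}\le C\Delta .
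\]
For small $\delta_0$ and $\alpha$, this gives $\|E-\alpha\nabla\|_{\rm F}\le(1-c_3)\Delta$. Both $P$ and \texttt{CLIP} are nonexpansive, and both fix $Z^\circ$, the latter by \eqref{eq:flat}. The claim follows.
\end{proof}

We can now prove the theorem. Fix a small $\delta<1/(2\kappa)$, depending on $\delta_0$ and $c_3$, and tune Step 1 as in Lemma \ref{lem:step1}. Then choose $C_1$ large, $c_1$ small and $\ell_0$ large, in this order. If $\ell<\ell_0$, then \eqref{eq:upper} is trivial, because the loss is at most one. Otherwise it suffices to bound the risk by $C\ell^{-s}$.

\emph{Screening and Step 1.} The fraction of responses used is $\eta\le C\ell^{1-C_1}$, and every call of \texttt{SCREEN} has $\gamma\ge c\ell^{-s(\kappa B^2+2)}$. By \eqref{eq:tune}, the conditions of Lemmas \ref{lem:screen} and \ref{lem:step1} hold, with $\gamma^3N'\ge\ell$. In the polynomial time version, $\gamma^3N'\ge\ell\log(2p)$. In either case each call fails with probability at most $e^{-c\ell}$. Furthermore, $1/\bar k\le m^{1/L}$ and $\ell\le L\le\log m$, so the last term in Lemma \ref{lem:step1} is at most $Cm^{-1/2}$. When Step 1 succeeds, $\hat r=r$. Projecting the eigenvalue equation of $\hat M$ on $\cF^\perp$ then gives
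\[
\|Z_{\rm init}-P_\cF Z_{\rm init}\|_{\rm F}\le\delta':=2\kappa\delta\sqrt r .
\]

\emph{The gradient estimate.} Given $b$, apply Lemma \ref{lem:poly} to \eqref{eq:grad}, with $l_0=r+1$, $\nu\le C\ell$ and $H\le C\ell^r$. Here the constant $A$ in \eqref{eq:K} is taken large enough for the hypotheses of that lemma. The resulting bias is at most $C\ell^{r+2}n^{-1/2}\le C\ell^{-s}$. By Lemma \ref{lem:kernel}, the mean of \eqref{eq:grad} is $\omega_j\langle e,g_j\rangle b_j+O(\ell^{-s})$, uniformly over unit vectors $e$. Since $\ell\le c_1L$, its second moment is at most
\[
C\ell^{2r}\{C(1+\ell/k)\}^{C\ell}\le C\ell^{2r}\exp\big\{C\ell\log(e+k^{-1}\log m)\big\}\le C\ell^{2r}m^{1/4}.
\]
The statistic is linear in $e$, and $\dim\cU\le C\ell^{s(r+2)}$. By \eqref{eq:batch}, $\hat\nabla-P_\cU\nabla$ is therefore the sum of a term of norm $O(\ell^{-s})$ and a term with mean square at most $\ell^Cm^{-3/4}$. Also, \eqref{eq:screen} gives $\|(P-P_\cU)\nabla\|_{\rm F}\le C\ell^{-s}$. Since $\ell\le\log m$, we conclude that
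\begin{align}
\|\hat\nabla-P\nabla\|_{\rm F}\le C\ell^{-s}\label{eq:graderr}
\end{align}
at each iteration, except with conditional probability $e^{-c\ell}+Cm^{-1/2}$. The total failure probability over both steps is at most $C\ell^{-s}$.

\emph{Iteration.} Work on the event that no failure occurs. Let $Z_t$ be the iterates and $\Delta_t=\|Z_t-P_\cF Z_t\|_{\rm F}$. As \texttt{CLIP} fixes $P_\cF Z_{\rm init}$, we have $\Delta_0\le\delta'$ and $\|Z_0-Z_{\rm init}\|_{\rm F}\le2\delta'$. Lemma \ref{lem:contract} and \eqref{eq:graderr} give
\[
\Delta_{t+1}\le(1-c_3)\Delta_t+C\ell^{-s},\qquad\|Z_{t+1}-Z_t\|_{\rm F}\le2\Delta_t+C\ell^{-s}.
\]
By induction, for $t\le t_2$,
\[
\Delta_t\le(1-c_3)^t\delta'+C\ell^{-s}\le\delta_0,\qquad\|Z_t-Z_{\rm init}\|_{\rm F}\le C(\delta'+t\ell^{-s})\le1/2,
\]
by the choice of $\delta$ and $\ell_0$. In particular, all iterates are admissible, and $\Delta_{t_2}\le C\ell^{-s}$. The matrix $PZ_{t_2}$ has smallest singular value at least $1/4$, and its component orthogonal to $\cF$ has norm at most $\Delta_{t_2}$. Thus $\|P_{\hat\cF}-P_\cF\|\le4\Delta_{t_2}\le C\ell^{-s}$.

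For the running time, note that there are $O(\log\ell)$ batches, and each polynomial statistic involves a bounded number of functionals and has degree $O(\log m)$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $[y_-,y_+]$ be $I'$ enlarged by one on each side, and put $c_4=1/\{2(y_+-y_-)\}$. Fix $t_0$ and $0<\rho\le1$ with $[t_0-2\rho,t_0+2\rho]\subset I\setminus\{0\}$. For $t\in I$ set
\[
u_\pm(t)=\tau\{1+c_4(y_\pm-t)\}\in[\tau/2,3\tau/2].
\]
For a large number $\Lambda$, define the increasing function
\[
a_t(u)=\begin{cases}
-\exp\{\Lambda(2-u/u_-)\}, & 0<u<u_-,\\
t+(u/\tau-1)/c_4, & u_-\le u\le u_+,\\
\exp\{\Lambda+\Lambda(u-u_+)/(2\tau-u_+)\}, & u_+<u\le2\tau,\\
\exp\{\Lambda(3+u)\}, & 2\tau<u<1.
\end{cases}
\]
Let the $U_{ij}$ be independent and uniform on $(0,1)$. Call $(i,j)$ a \emph{tail cell} if $U_{ij}\le2\tau$. On a tail cell, the law of $a_t(U_{ij})$ is a mixture of three distributions that have disjoint supports and do not depend on $t$. The middle one is uniform on $[y_-,y_+]$ and has weight $1/4$. The other two weights are affine in $t$ and at least $1/4$. Off the tail cells the law does not depend on $t$. The set of tail cells has the same law under all hypotheses below, and we may reveal it to the statistician.

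\medskip
\textbf{Proof of (i).} Let $\ell\ge1$ be an integer. Put $\mu=\ell/\rho$ and $\delta=c\mu^{-s}$, with $c$ small. For $\theta\in\{0,1/2\}$ define
\begin{align}
Y_{ij}=a_{t_j}(U_{ij})\Big[1+\delta z_i\,\IF(U_{ij}\le2\tau)\cos2\pi\big\{\mu(U_{ij}/\tau-1)/c_4+\theta\big\}\Big].\label{eq:hard}
\end{align}
The $t_j$ are independent copies of $t=t_0+\mu^{-1}(V_1+\dots+V_\ell)\in[t_0,t_0+\rho]$, where the $V_l$ are independent and uniform on $(0,1)$.

\emph{Every realization of $(t_j)$ gives a distribution in the model.} On the middle piece, $Y_{ij}=\phi(a_{t_j}(U_{ij}))$, where
\begin{align}
\phi(a)=a\big\{1+\delta z_i\cos2\pi(\mu a+\theta-\mu t_j)\big\}.\label{eq:phi}
\end{align}
By the choice of $\delta$, the function $\phi(a)-a$ and its first $s$ derivatives are bounded by $1/2$ on $[y_-,y_+]$. For large $\Lambda$, \eqref{eq:hard} is also increasing in $U_{ij}$ on the other pieces and across them. So \eqref{eq:hard} defines a quantile function that is linear in the covariates and has rank one at every level. On $I'$,
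\[
F_{ij}(y)/\tau=1+c_4\{\phi^{-1}(y)-t_j\},
\]
which gives (A3) for large $\kappa$. At level $\tau$ we have $q_j=t_j(1+\delta z)$ if $\theta=0$ and $q_j=t_j(1-\delta z)$ if $\theta=1/2$. Thus (A2) holds, and the two factor spaces are at distance at least $c\delta$.

\emph{The two mixtures are close.} On the first and third pieces, the bracket in \eqref{eq:hard} changes $\Lambda^{-1}\log|Y_{ij}|$, as a function of $U_{ij}$, by a term that tends to zero together with its derivative as $\Lambda\to\infty$. The convergence is uniform in $t_j$. Since $n$, $m$ and $\tau$ are fixed, we may replace the bracket by one on these pieces, at an arbitrarily small cost in total variation for the whole sample.

After this replacement, consider a response with fewer than $\ell$ tail cells, and condition on their positions. By \eqref{eq:phi}, the middle component depends on $(t,\theta)$ only through $\theta-\mu t$ modulo one. The weights of the components are affine in $t$. Given $t$, the probability of any event is therefore of the form
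\[
\sum_{a=0}^{\ell-1}t^a\,f_a(\theta-\mu t),
\]
where the $f_a$ are bounded, have period one and do not depend on $\theta$. Expand $t^a$ into monomials in $V_1,\dots,V_\ell$. Since $a<\ell$, each monomial omits some $V_l$. Integrating over that variable first replaces $f_a(\theta-\mu t)$ by $\int_0^1f_a$. (This property of sums of uniform variables is familiar from dithered quantization; see \citealp{GS93}.) Hence the conditional law of such a response does not depend on $\theta$.

The total variation distance between the two modified mixtures is thus at most
\[
m\,\P\{\mathrm{Bin}(n,2\tau)\ge\ell\}\le m(2ek/\ell)^\ell .
\]
Take $\ell=\lceil C_4L\rceil$ and write $x=k^{-1}\log m\ge1$. For a large absolute constant $C_4$,
\[
\frac{\ell}{2ek}\ge\frac{C_4x}{2e\log(e+x)}\ge(e+x)^{1/2}.
\]
The distance is then at most $m^{1-C_4/2}\le1/4$. Le Cam's two point argument, applied to the two mixtures, gives $\cR\ge c\delta\ge c(1+L)^{-s}$.

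\medskip
\textbf{Proof of (ii).} Let $\sigma_j$ be independent fair signs for $j\le m/2$, and let $\sigma_j=0$ otherwise. For $z'\in\cZ$ and $0<\delta\le1$ put
\[
q_j=t_0\,1+\rho\,\sigma_j(z+\delta z'),\qquad Y_{ij}=a_{q_{ij}}(U_{ij}).
\]
Then (A3) holds. So does (A2), because $\ave\,\sigma_j^2-(\ave\,\sigma_j)^2\ge2/9$ for all values of the signs. The factor space is $\operatorname{span}(1,z+\delta z')$. By (A4), these spaces are $c\delta$-separated as $z'$ ranges over $\cZ$.

Condition on the $T$ tail cells of one response. The labels that record the mixture component of each tail cell are sufficient. Their joint probabilities are averages over $\sigma_j$ of products of $T$ weights, each affine in $q_{ij}$ and at least $1/4$. If $T\le1$, these probabilities do not depend on $z'$, since $\E\sigma_j=0$. In general they are at least $4^{-T}$, and they change by at most $CT\delta$ when $z'$ changes. Bounding Kullback--Leibler divergence by chi-squared divergence, we find that the divergence between the laws of the whole sample under any two elements of $\cZ$ is at most
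\[
m\delta^2\,\E\{C^T\IF(T\ge2)\}\le m\delta^2\sum_{l\ge2}\frac{(2Ck)^l}{l!}\le C'm\bar k^2\delta^2 .
\]
With $\delta=c\min(1,N^{-1/2})$, this is at most $\frac14\log\#\cZ$. Since $\#\cZ\ge4$, Fano's inequality shows that every test errs with probability at least $1/4$. Hence $\cR\ge c\delta$.

Finally, a response has no tail cell with probability $(1-2\tau)^n\ge e^{-4k_0}$. On that event, its sign $\sigma_j$ is independent of the data, and the conditional mean of $\|\hat q_j-q_j\|_n^2$ is at least $\rho^2c_*^2$ for $j\le m/2$. This proves the last claim.\qed

\end{document}
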